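# One Coin Each: A Folk Theorem for the Prisoner's Dilemma with Private Preferences and Noisy Private Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When monitoring is private and conditionally independent, slightly private preferences rule out cooperation in pure and in belief-free equilibria. We ask how much private randomization is needed to restore it. Consider a two-player prisoner's dilemma with public randomization, where each action is seen through an independent binary signal with any fixed error probability in (0, 1/2). We prove that one private coin flip per player, in the first period, is enough. Patient players can approximate every feasible, strictly individually rational payoff with play that is pure and uniformly strict along the equilibrium path from the second period on. The same continuation strategies work for all sufficiently small bounded payoff shocks that are independent across players, with a bound that is uniform over high discount factors. The construction recycles monitoring noise into the uncertainty that keeps private signals relevant.

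---

Under private monitoring, a player must reward and punish on the basis of signals that only she has seen. If signals are conditionally independent and her opponent's play is predictable, these signals tell her nothing. Barton (2026) shows that a player with even slightly private preferences must then ignore them. Following Matsushima (1991), he calls this principle Independence of Irrelevant Information (III). Without an informative public signal, it reduces pure equilibria to stage-Nash play. It also eliminates non-trivial belief-free equilibria, which underlie the known folk theorems for monitoring that is far from perfect.

What remains are equilibria in which players randomize, so that signals have something to reveal. Barton sketches one in which agents randomize every period, and argues informally that noisier monitoring requires more randomization. How much does cooperation actually need? For the prisoner's dilemma with symmetric binary signals and public randomization, the answer does not depend on the noise:

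> **One coin each.** If each player randomizes once, in the first period, patient players can approximate any feasible, strictly individually rational payoff. Neither has to randomize, or be indifferent, again.

The reason is that a little uncertainty can be used to make more.

**Example 1 (Recycling noise).** Player $j$ secretly picks an action $z=\pm1$ and repeats it $T$ times. Player $i$ sees noisy signals, whose sum is $S$. Her posterior is strictly increasing in $S$. A menu of bets on $z$ can therefore make her strictly prefer to reveal which of many intervals contains $S$.

Divide each half-line into $2^m$ intervals that are about equally likely when $z$ has that sign. The index of the realized interval is a string of $m$ bits. For large $T$ it is nearly uniform, even to $j$, who knows $z$. One uncertain action has given $i$ a strict reason to play $m$ unpredictable ones.

A repeated game has no outside party to run these bets. They must be paid by the opponent's later actions, which need strict incentives in turn. Our main task is to close this loop in rounds of bounded length. The resulting equilibria have three properties:

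- They are nearly efficient when the target payoff is efficient, however noisy the signals.
- After the first period, any departure from the equilibrium path costs at least a fixed $\gamma>0$.
- Small private preferences, transient or persistent, affect only the first action.

### Related Literature

The closest results are those of Sekiguchi (1997) and Bhaskar and Obara (2002). They obtain approximate efficiency by randomizing between grim trigger and defection, and they need almost perfect monitoring. Phelan and Skrzypacz (2012) show how to check a given finite-state equilibrium at given parameters.

Matsushima (2004) and Yamamoto (2012) prove folk theorems for the prisoner's dilemma under noisy, conditionally independent monitoring. Sugaya (2022) covers much more general games and signals. These papers build on the belief-free method of Piccione (2002) and Ely and Välimäki (2002), and rely on indifference recurring forever.

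Robustness has been obtained in other settings. Bhaskar, Mailath and Morris (2008) purify belief-free strategies under perfect monitoring. Mailath and Morris (2002) preserve strict equilibria under almost public monitoring. McLean, Obara and Postlewaite (2023) obtain uniform strictness using cheap talk. To our knowledge, no earlier folk theorem without communication survives continuously distributed private payoff shocks when conditionally independent signals are arbitrarily noisy.

We borrow several tools:

- long constant runs, from Matsushima (2004);
- two-state accounting, from Ely and Välimäki (2002);
- communication through actions, as in Hörner and Olszewski (2006), and reports of one's own randomization, as in Kandori (2003);
- elicitation by bets, from Savage (1971) and Crémer and McLean (1988);
- hiding a bit in a parity, from Wyner (1975);
- extracting play from a source of noise, as in Gossner and Vieille (2002).

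The new step is to make the extraction itself strictly optimal and self-sustaining.

## 1 Base Model

Two players, $i$ and $j$, choose actions in $\{+1,-1\}$ in periods $t=0,1,\dots$. We write $+$ for cooperation and $-$ for defection. Stage payoffs $u_i(a_i,a_j)$ satisfy $u_i(-,-)=0$, and cooperation is costly:
$$c_i(b):=u_i(-,b)-u_i(+,b)>0\qquad\text{for } b=\pm.$$
Let $c$ be the smallest of these costs. A feasible payoff $v$ is **strictly individually rational** if $v_1,v_2>0$.

After period $t$, player $i$ privately observes $a_{j,t}\zeta_{i,t}$. The $\zeta_{i,t}$ are i.i.d. signs with mean $\rho\in(0,1)$. Players have a public randomization device. They cannot communicate, and they observe nothing else about each other's play. The discount factor is $\delta$.

A **private preference of size $\epsilon$** is a random sequence of functions $\omega_{i,t}:\{\pm1\}^2\to[-\epsilon,\epsilon]$. Player $i$ sees $\omega_{i,t}$ before acting and receives $u_i(a_t)+\omega_{i,t}(a_t)$. The two players' sequences are independent of each other, of the noise and of the public device. Any dependence over time is allowed, as is $\omega\equiv0$.

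As in Barton (2026), a strategy is **pure** if it depends only on the player's own past actions, her signals and the public draws.

**Theorem 1.** *Fix the stage game, $\rho\in(0,1)$, a feasible and strictly individually rational $v$, and $\tau>0$. There are $\bar\delta<1$, $\epsilon>0$ and $\gamma>0$ with the following property. For each $\delta\in[\bar\delta,1)$ there is a pair $\sigma$ of pure strategies for periods $t\ge1$ such that, for all private preferences of size $\epsilon$:*

*(a) Some pair of first-period rules, followed by $\sigma$, is a Nash equilibrium whose average discounted payoffs are within $\tau$ of $v$.*

*(b) In this equilibrium, suppose $i$ has followed $\sigma_i$ in periods $1,\dots,t-1$, where $t\ge1$. Any continuation that departs from $\sigma_i$ in period $t$ lowers her expected discounted sum of payoffs, in period-$t$ units, by at least $\gamma$.*

Signals have full support, so no deviation is ever detected. Replacing play after a player's own deviations by a best response therefore gives a perfect Bayesian equilibrium with the same outcome, as in Sekiguchi (1997).

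## 2 Recycling Noise

Choose action profiles $a^1,\dots,a^H$, one of which is $(+,+)$, whose average payoff $\bar v$ is strictly positive and within $\tau/2$ of $v$. Set
$$\Lambda=8\max_i\max\{\bar v_i,\ c_i(+)+c_i(-)\},\qquad \beta=\min_i \bar v_i/(4\Lambda).$$
The remaining parameters are chosen in this order:

1. a small probability $p=2^{-d}\le1/4$;
2. a large integer $n$;
3. a large odd integer $T$;
4. small $\eta>0$ and $1-\bar\delta$, with $\epsilon=\eta^2$.

We write
$$K=4nH,\qquad A=9dHn^2,\qquad \nu=\frac{p\rho^2}{4(A+1)},\qquad \ell=\frac{1+\rho}{1-\rho}.$$
Constants $C$ may depend on everything up to $T$, but not on $\eta$, $\delta$ or the preferences.

### 2.1 Strategies

**Rounds.** Round $r$ starts at date $t_r$ and lasts $D_r$ periods. Round 0 is a single **slot** of $T$ periods, in which each player repeats her first action.

Each later round opens with a **share phase**. Player 1 plays a sequence of single actions, called **shares**, while player 2 is idle. They then swap roles.

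Next come $K$ slots of $T$ periods, whose targets cycle through $a^1,\dots,a^H$. A player has a **run** in each slot where her target action is $+$, and is idle in the others. The slot of round 0 is a run for both. A player's behaviour in a round is **regular** if she defects whenever idle and each of her runs is constant.

A **digit** $e$ is a share or a run. Its value $z_e$ is its first action. Player $i$'s **view** $y_{i,e}$ is $z_e$ if the digit is her own. Otherwise it is the sign of the sum $S_e$ of her signals on it.

Under regular play, the opponent's view of $e$ has mean $\rho_e z_e$. Here $\rho_e=\rho$ for a share, and $\rho_e\ge\rho$ for a run when $T$ is large.

**Tests.** At the start of round $r\ge1$, a public **draw** gives each player a **test** and an independent uniform string of signs, her **pad**.

Player $i$'s test marks a run $k$ of $j$ from round $r-1$ and an even integer $U$ with $|U|\le T+1$. Unless the test is a review, these are $j$'s first run and $U=0$. Her **comparison** is $\operatorname{sign}(S_k-U)$. The test determines her **verdict** $x=\pm$ from round $r-1$:

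- *Pardon:* $x=+$.
- *Repeat:* $x$ is her old verdict, which is $+$ when $r=1$.
- *Review $(k,b,U)$:* $x$ is her comparison if her own digit in slot $k$ was $b$, and her old verdict otherwise. An idle slot counts as $-$.
- *Audit $(I,\pi)$:* $x=-$ if and only if $y_{i,e}=\pi_e$ for all $e\in I$.

In an audit, $I$ is a nonempty **admissible** set of digits: it has at most $A$ shares and at most one run of each player.

The draw also defines a common **list** of digits from round $r-1$. It contains every run. For $r\ge2$ it also has $2n+2A$ entries that are shares. These are the shares of both verdict masks (defined next), the shares in either audit, and as many repetitions of one verdict share as are needed.

**Masks.** A player's shares are grouped into **masks** of $n$ shares. The value of a mask is the product of its shares.

She has one mask whose value is her verdict, one for her comparison, and one for her view of each list entry. In these masks the first $n-1$ shares are **coins**, and the last makes the product correct. Her old verdict always means the value of the verdict mask she actually played.

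She also has $d$ **tremble masks** for each of her runs, made entirely of coins. In the run she plays her verdict, unless all $d$ have value $-$, in which case she plays its opposite.

Each player has at most
$$M=2+(d+2)K+2n+2A=O(n^2)$$
masks. All rounds $r\ge2$ have the same length.

**Coins.** The coins are not random choices. Divide $i$'s coins as evenly as possible among $j$'s runs in round $r-1$, and suppose run $k$ must supply $m$ of them.

Cut the possible values of $S_k$ at 0, and also at $U$ if $k$ is marked. This gives at most three **pieces**, each with a definite sign. Split each piece into $2^m$ consecutive, possibly empty, **cells**, indexed by $\{\pm1\}^m$.

Choose the cells by quantiles of the law of $S_k$ under a constant run with the piece's sign. Each cell's probability then differs from an equal share of the piece by at most the largest atom, which is $O(T^{-1/2})$.

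The coins are the index of the realized cell, multiplied coordinatewise by the corresponding part of the pad.

A player **obeys** if she follows these rules. Her play in a round is then a function of its draw and of her own actions and signals in the previous round. This defines $\sigma$, once we specify the lottery over tests in Section 2.3.

### 2.2 Making Obedience Strict

We first design a fictitious bonus that rewards obedience. Section 2.3 shows how the opponent's verdicts pay it.

Let $\mu(b|x)$ equal $1-p$ if $b=x$ and $p$ otherwise. For a run $k$ of $j$, played under verdict $x$, define the bet
$$w_k(U)=\frac{\mathbf 1\{z_k=+\}}{\mu(+|x)}-\ell^{U}\,\frac{\mathbf 1\{z_k=-\}}{\mu(-|x)}.$$
For a run in round 0, replace $\mu$ by $1/2$.

**Lemma 1 (Beliefs).** *Take $n$ large and then $T$ large. Suppose $j$ obeys, and cooperates in period 0 with probability $q_j$, where $|2q_j-1|\le\nu/2$. Let $h$ be a history of $i$ at the end of the share phase of round $r\ge1$. Suppose $i$ was regular in rounds $r-1$ and $r-2$, where these exist. Then, for digits of round $r-1$:*

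*(a) $\big|E[y_{j,e}\mid h]-\rho_e y_{i,e}\big|\le\nu$ for every digit $e$ other than a run of $j$.*

*(b) $\operatorname{sign}(S_k-U)\,E[w_k(U)\mid h]\ge\frac\rho2\min\{1,\ell^U\}$ for every run $k$ of $j$ and every even $U$.*

The proof is in the Appendix. The idea is that coins are nearly fair, and noisy signals reveal almost nothing about a product of $n$ shares.

Given the draw, a player's shares correspond one-to-one to a claimed verdict, a claimed comparison, claimed views and claimed cell indices. Hats denote these claims. The bets $w_k$ are evaluated from $j$'s claimed views of $z_k$ and of his old verdict shares.

Player $i$'s **bonus** is $B_0=z_1z_2$ in round 0, the product of the two runs' values. In round $r\ge1$, $B_r$ is the sum of the following terms.

**(i) Views.** For each list entry $e$ other than a run of $j$, the term $\hat y_{i,e}\hat y_{j,e}$.

**(ii) Cells.** For each run $k$ of $j$ in round $r-1$, the term $\sum_U\theta_U w_k(U)$. The sum is over the even integers that separate consecutive nonempty cells. Player $i$ names a cell through her claimed view of $k$, her claimed index and, if $k$ is marked, her claimed comparison. We set $\theta_U=+1$ if that cell lies above $U$, and $-1$ if below. If her claims name no nonempty cell, the term is 0.

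**(iii) Verdict.** If $i$'s test is not an audit, the term is $+1$ when $\hat x_i$ is the verdict implied by her other claims, and $-1$ otherwise. For an audit $(I,\pi)$ it is $-\hat x_iW$, where
$$W=W_0+\sum_{e\in I'}\big(\pi_e\hat y_{j,e}/\rho_e-1\big).$$
Here $I'$ is $I$ without any run of $j$. We set $W_0=p\,\pi_kw_k(0)$ if $I$ contains a run $k$ of $j$, and $W_0=1$ otherwise.

**(iv) Runs.** For each run of $i$ in round $r$, the term is $+1$ if its value is the one prescribed by the masks she played, and $-1$ otherwise.

**Lemma 2 (The loop closes).** *For large $n$ and every draw, $B_r$ is a multilinear polynomial in the digits of round $r$, and each of its monomials involves an admissible set. Under the conditions of Lemma 1, any wrong choice of shares lowers the expectation of (i)–(iii), given $h$, by at least $\gamma_0:=\frac{p\rho}{4}\ell^{-T}$.*

*Proof.* Any function of a set of signs is a multilinear polynomial in them, so it suffices to count. Round 0 is immediate. Round 1 has at most $2n(4+dK)\le A$ shares in total. In rounds $r\ge 1$, only (iv) involves runs, one at a time.

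For $r\ge2$, player $j$ had at least $4n$ runs in the previous round, so each supplies at most $M/4+1=A/2+O(n)$ coins. A term (ii) involves these coins and at most $n+3$ masks. After expanding the sum in $W$, every other term involves at most $\max\{n+3,d+1\}$ masks. So each monomial has at most $A/2+n^2+O(n)\le A$ shares.

We turn to incentives. Player $j$'s claims are true. By Lemma 1(a), a wrong claim in (i) loses at least $2(\rho-\nu)$. By Lemma 1(b), the true cell earns $\sum_U|E[w_k(U)|h]|$ in (ii), and any other claim loses at least $\frac\rho2\ell^{-T}$.

For an audit, Lemma 1(a) shows that the sum over $I'$ has expectation within $(A+1)\nu/\rho=p\rho/4$ of $-2$ times the number of mismatches in $I'$. Also $|W_0|\le1$. If $I$ contains a run $k$ of $j$, then $E[W_0|h]$ has the sign of $\pi_ky_{i,k}$ and absolute value at least $p\rho/2$. Hence $E[W|h]\ge p\rho/4$ if all of $i$'s views match $\pi$, and $E[W|h]\le-p\rho/4$ otherwise.

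Thus truthful claims maximize every term, including (iii). A wrong claim other than the verdict loses at least $\gamma_0$ in (i) or (ii). If only the verdict is wrong, it loses at least $\gamma_0$ in (iii). ∎

An audit of round $r$ makes round $r+1$ report up to $A$ extra shares, using about $nA$ new ones. Lemma 2 shows that each monomial of the new bonus again involves at most $A$ shares. This is why rounds need not grow.

### 2.3 Paying the Bonus

**Lemma 3 (Payments).** *The lottery over tests can be chosen, as a function of the round and the previous draw, so that:*

*(a) In each round $r\ge1$, an event of probability $\beta$, independent of the past, makes both tests pardons. Call this a reset.*

*(b) The lottery is within $C\eta$, in total variation, of a base lottery. The base lottery satisfies (a), ignores earlier draws, and audits only single shares of the opponent.*

*(c) Suppose $j$ obeys. At any history of $i$, her expected payoff without shocks equals, up to a term independent of her continuation strategy,*
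$$E\sum_r\delta^{t_r}(\eta B_r-\Pi_r).$$
*Here $\Pi_r$ is a bounded function of the draw and actions in round $r$. It is 0 if $i$ is regular in that round and at least $c/5$ otherwise.*

*(d) If both obey, average payoffs without shocks are within $\tau/4$ of $\bar v$.*

*Proof.* Fix $i$ and round $r$. We construct $j$'s test for round $r+1$. Put $\Gamma=\Lambda KT$ and $G=\delta^{D_r}\Gamma$.

*Step 1: reviews.* Take a nondecreasing $C^1$ function $\psi:\mathbb R\to[0,1]$ with $\psi(u)=(1-p)(1+u)^2/4$ on $[-1,1]$. In a review, draw $U$ so that $\Pr(U<S)=\psi(S/\rho T)$ for every possible sum $S$.

Let $f(N)$ be the probability of a positive comparison when $i$ cooperates $N$ times in the run. Let $S'$ be the sum of the other $T-1$ signals when one action is switched. By the law of large numbers, uniformly in $N$,
$$f(N+1)-f(N)=\rho\,E\Big[\psi\big(\tfrac{S'+1}{\rho T}\big)-\psi\big(\tfrac{S'-1}{\rho T}\big)\Big]=\frac2T\Big((1-p)\frac NT+o(1)\Big).$$
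Also $f(0)\to0$ and $f(T)\to1-p$. Therefore
$$g(N):=T\,\frac{f(N)-f(0)}{f(T)-f(0)}-N$$
vanishes at 0 and $T$ and has increments $2N/T-1+o(1)$. Summing from the nearer endpoint gives $g(N)\le-1/3$ for $0<N<T$.

For each run $k$ of $i$ and each $b=\pm$, review $(k,b)$ with probability
$$\alpha_{k,b}=\frac{c_i(b)\sum_{t\in k}\delta^{t-t_r}}{G\,(f(T)-f(0))}.$$
These probabilities total less than $1/4$.

Suppose $j$ plays $b$ in slot $k$. Then $G\alpha_{k,b}(f(N)-f(0))$, less the discounted cost of $i$'s cooperation in the run, is exactly 0 for constant runs. For other runs it tends to $c_i(b)g(N)$ as $\delta\to1$, so it is at most $-c/4$.

*Step 2: audits.* Let $t(e)$ be the date of share $e$, and expand
$$\eta B_r+\frac{c_i(-)}2\sum_{\text{shares }e\text{ of }i}\delta^{t(e)-t_r}z_e=\sum_I P_I z_I,\qquad z_I=\prod_{e\in I}z_e.$$
Let $\rho_I$ be the product of $\rho_e$ over $i$'s digits in $I$. Audit each nonempty $I$ with probability $2^{|I|}|P_I|/(G\rho_I)$. Lemma 2 makes these audits admissible. Draw $\pi$ uniformly subject to $\prod_e\pi_e=-\operatorname{sign}P_I$.

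Under regular play, the audit gives verdict $-$ with probability
$$2^{-|I|}\big(1-\operatorname{sign}(P_I)\rho_Iz_I\big).$$
Relative to a pardon, it therefore adds $P_Iz_I-|P_I|/\rho_I$ to $G$ times the probability of verdict $+$. Under irregular play the total changes by at most $C\eta$, since only $\eta B_r$ involves runs.

The total probability of an audit is $O(1/T)+C\eta$, which is below $\beta$. Add pardons until audits and pardons together have probability $\beta_r\in[2\beta,1/4]$, a number fixed below. Assign the remaining probability to repeats.

Each player is pardoned with probability at least $\beta$, so the two tests can be coupled to give (a). Setting $\eta=0$ gives the base lottery in (b).

*Step 3: accounting.* Let $x_r$ be $j$'s verdict, with $x_0=+$, and define
$$Y_r=\sum_{t\in\text{round }r}\delta^{t-t_r}u_i(a_t)+G\,\mathbf 1\{x_{r+1}=+\}-\Gamma\,\mathbf 1\{x_r=+\}.$$
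Player $i$'s total payoff without shocks is $\Gamma+\sum_r\delta^{t_r}Y_r$.

Condition on everything through round $r$ except $j$'s signals in that round. These signals retain their usual law given $i$'s actions, because $j$ has not yet reacted to them. By Steps 1 and 2, the conditional mean of $Y_r$ is
$$\eta B_r-\Pi_r+\kappa_r+Z_r.$$
The term $\Pi_r$ collects the losses from non-constant runs and from cooperating while idle, together with the $C\eta$ error in Step 2. It satisfies the bounds in (c).

The term $\kappa_r$ depends only on the draw, and equals $G\beta_r+O(nM/\rho)+O(\eta)$. Finally, writing $b_k$ for $j$'s action in slot $k$ and summing over $i$'s runs,
$$Z_r=\sum_{t\in\text{round }r}\delta^{t-t_r}u_i(-,a_{j,t})+Gf(0)\sum_k\alpha_{k,b_k}+\Big[G\Big(1-\beta_r-\sum_k\alpha_{k,b_k}\Big)-\Gamma\Big]\mathbf 1\{x_r=+\}.$$
This depends only on $j$'s play in round $r$. In particular $i$ cannot affect $Z_0$, and we take $\beta_0=\bar v_i/\Lambda$.

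For $r\ge1$, average over $j$'s pad. Whatever happened earlier, his coins are then exactly fair and independent of $x_r$. So each of his shares is uniform, and each of his runs has law $\mu(\cdot|x_r)$. The mean of $Z_r$, given the past and $x_r=\pm$, is thus a number $Z^\pm$. As $T\to\infty$ and then $\delta\to1$,
$$\frac{Z^-}{KT}=O(p)+o(1),\qquad \frac{Z^+}{KT}=\bar v_i-\Lambda\beta_r+O(p)+o(1).$$
The constants in $O(p)$ depend only on the stage game.

The difference $Z^+-Z^-$ is affine in $\beta_r$ with slope $-G$. Choose $\beta_r$ to make it exactly zero. Then $\Lambda\beta_r=\bar v_i+O(p)+o(1)$, so $\beta_r\in[2\beta,1/4]$ for small $p$. Now $i$ cannot affect the mean of any $Z_r$. She cannot affect the draws either, which proves (c).

Under obedience, $E[Y_r]/KT=\bar v_i+O(p)+o(1)+O(\eta)$ for $r\ge1$. Since $D_r/KT\to1$, part (d) follows. ∎

### 2.4 Proof of the Theorem

One danger remains. A player might accept a lower bonus today to raise her future bonuses. We show that this effect is of second order.

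Let $X_r$ record the draw and all actions and signals in round $r$. When both obey after round $r$, the records form a Markov chain. Define
$$V_r(X_r)=E\Big[\sum_{r'>r}\delta^{t_{r'}-t_r}B_{r'}\,\Big|\,X_r\Big].$$

**Lemma 4 (Forgetting).**

*(a) For any functions $|g_{r'}|\le1$, the value $E[\sum_{r'>r}\delta^{t_{r'}-t_r}g_{r'}(X_{r'})\mid X_r]$ varies by at most $4/\beta^2$ across records $X_r$.*

*(b) Suppose $X_r$ and $X_r'$ have the same draw, the same noise $\zeta$ and the same play by $j$, and both players are regular in both. Then $|V_r(X_r)-V_r(X_r')|\le C\eta$.*

*Proof.* (a) Suppose rounds $r+1$ and $r+2$ are both resets. In round $r+1$ both verdicts are $+$. The pads then make the verdict shares and run values independent of $X_r$. Play in round $r+2$ uses only those digits, the signals on them and new pads.

Hence $X_{r+2}$ has a fixed law on an event of probability $\beta^2$. The laws of $X_{r+k}$ from two starting records are therefore within $(1-\beta^2)^{\lfloor k/2\rfloor}$ in total variation. Summing over $k$ gives the claim.

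(b) Let $E^0$ and $V^0_r$ refer to the chain whose future draws follow the base lottery. Part (a) applies to it too. Telescoping gives
$$V_r-V_r^0=E\Big[\sum_{r'\ge r}\delta^{t_{r'}-t_r}g_{r'}(X_{r'})\,\Big|\,X_r\Big],$$
where
$$g_{r'}=\delta^{D_{r'}}(E-E^0)\big[B_{r'+1}+V^0_{r'+1}\mid X_{r'}\big].$$
By Lemma 3(b) and part (a), $|g_{r'}|\le C\eta$. Applying (a) again, $V_r-V_r^0$ varies by at most $C\eta$. It remains to show that $V_r^0(X_r)=V^0_r(X_r')$.

Consider the obedient bonus in a round governed by the base lottery.

- Each term (i) is a noise variable $\zeta$, or the majority of the noise variables in a run.
- The terms (ii) depend only on the draw, $j$'s previous digits and $i$'s signals on them.
- Term (iii) is 1 or, for an audit of a single share $e$ of $j$, $y_{i,e}z_e/\rho=\zeta/\rho$.
- Each term (iv) is 1.

So, for the same next draw, $B_{r+1}$ is the same after $X_r$ and $X_r'$.

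In any round $r'\ge r+2$, terms (i), (iii) and (iv) have constant means. For (ii), the pad of round $r'-1$ gives $z_k$ the law $\mu(\cdot|x)$. Under the base lottery that pad is independent of the tests in round $r'$. Given those tests and $x$, each summand has mean
$$E\big[\operatorname{sign}(S_k-U)\mid z_k=+\big]-\ell^U E\big[\operatorname{sign}(S_k-U)\mid z_k=-\big].$$
This does not depend on $x$ or on $X_r$. ∎

*Proof of Theorem 1.* Suppose $j$ obeys and $|2q_j-1|\le\nu/2$.

*Step 1: obedience is strictly optimal.* We let $i$ know her entire sequence of shocks, and prove the claim for each sequence. Let $\Omega_r$ be her discounted shock payoff in round $r$, so $|\Omega_r|\le C\epsilon$.

Let $J_r(X_r)$ be $\eta B_r-\Pi_r+\Omega_r$ plus the expected discounted value of these terms in later rounds under obedience. Fix a history at which $i$ has obeyed so far, and any continuation strategy.

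Let $X_r^*$ be the record that would result from the actual past, draw and noise if she obeyed in round $r$. In round 0 this means repeating her actual first action. Put $\Delta_r=J_r(X_r)-J_r(X_r^*)$. By Lemma 3(c) and telescoping, her gain over obedience is $E\sum_r\delta^{t_r}\Delta_r$.

Let $\chi_r$ indicate that she disobeys in round $r$, and $\iota_r\le\chi_r$ that she is irregular. Set $\iota_r=0$ for $r<0$, and note that $\chi_0=\iota_0$. By Lemma 4(a), in every round,
$$\Delta_r\le C\eta\,\chi_r-\tfrac c5\,\iota_r.\tag{1}$$

Now suppose $r\ge1$ and $\iota_{r-1}=\iota_{r-2}=0$. Wrong shares lose at least $\gamma_0$ in (i)–(iii), in expectation at the end of the share phase, by Lemma 2. This covers deviations that react to signals during that phase.

Disobedience never raises (iv). Regular disobedience after correct shares lowers it by at least 2. If she is regular, Lemma 4(b) bounds the change in $\eta V_r$ by $C\eta^2$. Shock payoffs, present and future, change by at most $C\epsilon=C\eta^2$. So in conditional expectation,
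$$\Delta_r\le(-\eta\gamma_0+C\eta^2)\chi_r+(C\eta-\tfrac c5)\,\iota_r.\tag{2}$$

By (1), inequality (2) holds in every round once we add $C\eta(\iota_{r-1}+\iota_{r-2})$ to its right side. Charge these additions to the earlier irregular rounds, which have larger discount weights. For small $\eta$,
$$E\sum_r\delta^{t_r}\Delta_r\le-\frac{\eta\gamma_0}{2}\,E\sum_r\delta^{t_r}\chi_r.$$
Thus obedience is optimal, and (b) holds with $\gamma=\eta\gamma_0/2$.

*Step 2: the first period.* Compare the two first actions, each followed by obedience. Since $B_0=z_1z_2$, Lemmas 3(c) and 4 show that $i$'s gain from cooperating is
$$2\eta(2q_j-1)+O(\eta^2),$$
uniformly in $\omega_{i,0}$. The exact gain is affine in $q_j$.

Let $\mathcal Q=\{q:|2q-1|\le\nu/2\}$. For $q_j\in\mathcal Q$, let $\mathrm{BR}_i(q_j)$ be the interval of cooperation probabilities generated by optimal first-period rules. It is nonempty and upper hemicontinuous. For small $\eta$, it equals $\{1\}$ at the top of $\mathcal Q$ and $\{0\}$ at the bottom.

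Apply Kakutani's theorem on $\mathcal Q^2$ to the correspondence that replaces each $q_j$ by the projection of $q_j+q_i-\mathrm{BR}_i(q_j)$ onto $\mathcal Q$. At a fixed point, the boundary values exclude $q_j$ from either end of $\mathcal Q$. Hence $q_i\in\mathrm{BR}_i(q_j)$ for both players.

Together with Step 1, this gives an equilibrium. Lemma 3(d) and $\epsilon\le\tau/4$ give the payoff bound. ∎

## 3 Application to Public Goods

Consider the two-player case of the public goods game in Barton (2026, Example 2). Contributions lie in $[0,1]$, and payoffs are $\kappa(a_1+a_2)-a_i$ with $\kappa\in(1/2,1)$. Let each player privately observe an independent signal in $\{-s,1+s\}$ whose mean is the other's contribution, for some $s>0$.

**Corollary 1.** *Fix $s>0$ and $\tau>0$, and allow public randomization. Suppose the private liquidity shocks to $\kappa$ are bounded by a small enough constant and independent across players. Then all sufficiently patient players have an equilibrium with payoffs within $\tau$ of full contribution, in which shocks affect only the first action.*

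*Proof.* With contributions in $\{0,1\}$, this is the model of Section 1 with $\rho=1/(1+2s)$. An interior contribution gives the same expected payoff and signal law as a lottery over $\{0,1\}$ whose outcome the player ignores. It therefore offers no profitable deviation. ∎

## 4 An Informal Discussion

**Uncertainty and randomization.** III requires a player to be uncertain about her opponent whenever she reacts to a signal. The opponent need not be choosing at random. Once both have randomized, each is uncertain about what the other has seen, and pure strategies can renew that uncertainty indefinitely. As in Barton's atonement equilibrium, each player's own past actions matter for her future play.

**Why two coins.** With no coin, prevalent private preferences leave only stage-Nash play (Barton 2026, Corollary 3). If only one player randomized, and only in period 0, a small change in her first-period shock could make her choice deterministic. This would return us to the pure case. With two coins, each player's probability adjusts to keep the other mixing. That is what lets one $\sigma$ serve all small preference distributions.

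**Limits.** The theorem is an existence result. Its rounds are extremely long, and $\epsilon$ and $\gamma$ are extremely small. The public lottery depends on $\delta$. Some such dependence is unavoidable, because Cavounidis et al. (2025) show that in this environment, equilibria that work for all high discount factors at once involve only defection.

The proof uses binary signals to keep a run's likelihood ratios a fixed factor apart. It does not cover richer signals, unbounded shocks, or games without public randomization.

## References

Barton, A. (2026). Purification and perturbations of communication and repeated games. arXiv preprint.

Bhaskar, V., G. Mailath and S. Morris (2008). Purification in the infinitely-repeated prisoners' dilemma. *Review of Economic Dynamics* 11.

Bhaskar, V. and I. Obara (2002). Belief-based equilibria in the repeated prisoners' dilemma with private monitoring. *Journal of Economic Theory* 102.

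Cavounidis, C., S. Ghosh, J. Hörner, E. Solan and S. Takahashi (2025). Blackwell equilibria in repeated games. arXiv:2501.05481.

Crémer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

Ely, J. and J. Välimäki (2002). A robust folk theorem for the prisoner's dilemma. *Journal of Economic Theory* 102.

Gossner, O. and N. Vieille (2002). How to play with a biased coin? *Games and Economic Behavior* 41.

Hörner, J. and W. Olszewski (2006). The folk theorem for games with private almost-perfect monitoring. *Econometrica* 74.

Kandori, M. (2003). Randomization, communication, and efficiency in repeated games with imperfect public monitoring. *Econometrica* 71.

Mailath, G. and S. Morris (2002). Repeated games with almost-public monitoring. *Journal of Economic Theory* 102.

Matsushima, H. (1991). On the theory of repeated games with private information, Part I. *Economics Letters* 35.

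Matsushima, H. (2004). Repeated games with private monitoring: two players. *Econometrica* 72.

McLean, R., I. Obara and A. Postlewaite (2023). Uniformly strict equilibrium for repeated games with private monitoring and communication. arXiv:2311.12242.

Phelan, C. and A. Skrzypacz (2012). Beliefs and private monitoring. *Review of Economic Studies* 79.

Piccione, M. (2002). The repeated prisoner's dilemma with imperfect private monitoring. *Journal of Economic Theory* 102.

Savage, L. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.

Sekiguchi, T. (1997). Efficiency in repeated prisoner's dilemma with private monitoring. *Journal of Economic Theory* 76.

Sugaya, T. (2022). Folk theorem in repeated games with private monitoring. *Review of Economic Studies* 89.

Wyner, A. (1975). The wire-tap channel. *Bell System Technical Journal* 54.

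Yamamoto, Y. (2012). Characterizing belief-free review-strategy equilibrium payoffs under conditional independence. *Journal of Economic Theory* 147.

## Appendix A Proofs

*Proof of Lemma 1.* Treat $i$'s actions as fixed, since her own strategy cancels in Bayes' rule. Treat the draws as fixed too, since they evolve independently of play.

Let $\Xi$ consist of $j$'s digits in round $r-1$, his views in that round, and his shares in round $r$. The number of possible values of $\Xi$ does not depend on $T$. Let $Q$ be its law given $i$'s history through round $r-2$, with her later actions and the draws fixed.

Her posterior at $h$ is $Q$ reweighted by the likelihood of her signals on three things: $j$'s runs in round $r-1$, his shares in round $r-1$, and his shares in round $r$.

*Step 1: the coins are nearly fair.* Let $Q^\circ$ be the law obtained by replacing $j$'s coins in rounds $r-1$ and $r$ with independent fair signs.

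In each of these rounds other than round 0, his coins come from his signal sums on $i$'s runs in the preceding round. Those runs are constant by hypothesis. Given $i$'s actions, the sums are independent of one another, of his other signals, and of his play up to the end of that preceding round. His verdict, comparison and views depend on the sums only through their pieces.

For each sum, the probability of the wrong sign tends to 0 as $T\to\infty$. Within a piece of the correct sign, the cells have equal probabilities up to $O(T^{-1/2})$. So the pair (piece, index) is within $o(1)$, in total variation, of the same piece with an independent uniform index. A fixed pad preserves uniformity.

The number and length of the indices do not depend on $T$. Hence $\|Q-Q^\circ\|\to0$ as $T\to\infty$, uniformly over histories and draws.

*Step 2: conditioning preserves this.* The likelihood of $i$'s signals has the form $F_1F_2$. The factor $F_1$ comes from share signals. After scaling, it lies in $[\ell^{-2nM},1]$. The factor $F_2$ depends only on the vector of $j$'s run values in round $r-1$.

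Under $Q^\circ$, every such vector has probability at least $p^K$. Therefore
$$\sum Q^\circ F_1F_2\ge \ell^{-2nM}p^K\max F_2,\qquad \sum|Q-Q^\circ|F_1F_2\le2\|Q-Q^\circ\|\max F_2.$$
The two posteriors are thus uniformly close as $T\to\infty$, however extreme the run signals are. The same holds if the signals on one run are omitted. We may now work under $Q^\circ$, at the cost of an error that vanishes as $T\to\infty$.

*Step 3: masks hide their values.* Under $Q^\circ$, given their values, $j$'s masks in a round are independent, and each is uniform among strings with the given product. For a mask of value $b$, the signals $y_1,\dots,y_n$ have probability
$$2^{-n}\Big(1+b\rho^n\prod_e y_e\Big).$$
So the likelihood of all round-$r$ share signals, given the round-$(r-1)$ components of $\Xi$, is within factors $(1\pm\rho^n)^M$ of a constant. Dropping these signals changes the posterior on those components by $O(M\rho^n)$.

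Once they are dropped, $j$'s view of a digit $e$ of $i$ is independent of $i$'s observations. Its mean is $\rho_ez_e$.

Next let $e$ be a share of $j$ in round $r-1$. Condition on the values of all his masks in that round, which determine his runs. If $e$ lies in a mask of value $b$, its posterior mean is
$$\frac{\rho y_e+b\rho^{n-1}\prod_{e'\ne e}y_{e'}}{1+b\rho^n\prod_{e'}y_{e'}}=\rho y_e+O(\rho^{n-1}).$$
Both $M$ and $1/\nu$ are $O(n^2)$. Taking $n$ large and then $T$ large proves (a).

*Step 4: runs.* Let $\Pr'$ and $E'$ denote $i$'s posterior with her signals on run $k$ omitted. Put
$$R_b=E'\big[\mathbf 1\{z_k=b\}/\mu(b|x)\big].$$

Suppose $r\ge2$. As in Step 3, dropping the share signals of both rounds changes the posterior on $j$'s round-$(r-1)$ mask values by $O(M\rho^n)$. Under $Q^\circ$, given $x$, the value $z_k$ is independent of his other runs and has law $\mu(\cdot|x)$. So $R_b=1+O(M\rho^n/p)$, apart from the error in Step 2.

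If $r=1$, the same argument gives $R_+=2q_j$ and $R_-=2(1-q_j)$, up to the same errors. In both cases $|R_b-1|\le\nu$ for large $n$ and then large $T$.

The omitted signals have likelihood ratio $\ell^{S_k}$, so
$$E[w_k(U)\mid h]=\frac{\ell^{S_k}R_+-\ell^UR_-}{\ell^{S_k}\Pr'(z_k=+)+\Pr'(z_k=-)}.$$
Since $S_k$ is odd and $U$ is even, $|S_k-U|\ge1$. Moreover
$$(1-\nu)-(1+\nu)/\ell\ \ge\ \rho-2\nu\ \ge\ \rho/2.$$
The numerator therefore has the sign of $S_k-U$, and absolute value at least $\frac\rho2\max\{\ell^{S_k},\ell^U\}$. The denominator is at most $\max\{\ell^{S_k},1\}$. This proves (b). ∎
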